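# A constant-factor approximation for capacitated facility location with nearly closest assignments and doubly logarithmic overload

Claude

*Autonomous unpublished manuscript*

**Abstract**

In the single-source capacitated facility location problem with closest assignments (SSCFLPCA), a planner opens facilities, every customer visits a closest open facility, and no capacity may be exceeded. We study how far these requirements must be relaxed before the problem can be approximated. We consider uniform demands, an arbitrary metric, and arbitrary capacities and opening costs. Let $N$ be the total number of customers and facilities. For every $\varepsilon\in(0,1]$, we give a randomised polynomial-time algorithm whose cost is within an absolute constant of the SSCFLPCA optimum. It serves each customer within $1+\varepsilon$ times the distance to their closest open facility and exceeds capacities by a factor of $\mathcal O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N))$. For $\varepsilon\le 1/5$, this overload is optimal up to the logarithmic factor: with an overload of $\lfloor 1/(5\varepsilon)\rfloor$, even a polylogarithmic approximation is NP-hard. We also show that every solution of the ordinary capacitated problem can be made nearly closest by closing facilities only, at a constant loss in cost. The overload needed for this is logarithmic in the spread of the distances, which is tight.

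**Keywords:** facility location, capacities, closest assignments, approximation algorithms

## 1 Introduction

Capacitated facility location models usually let the planner decide where each customer is served. For many public services, such as emergency care, the planner only chooses the sites and customers go to the nearest one. Opening a facility can then be harmful, since a small site in a populous area attracts more customers than it can handle. The *single-source capacitated facility location problem with closest assignments* (SSCFLPCA) models this effect.

Büsing et al. (2024) study the exact complexity of this problem. They observe that feasible solutions can be found by repeatedly closing overloaded facilities, while optimal solutions are hard to find even on stars. They ask whether methods for traditional location problems can be adapted to find good solutions. Without closest assignments, the problem (SSCFLP) admits constant-factor approximations in every metric if demands are uniform. We ask what it takes to obtain such a guarantee when customers choose for themselves.

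We consider two relaxations. With a *tolerance* of $\varepsilon$, a customer accepts any open facility that is at most $1+\varepsilon$ times as far away as the closest one. With an *overload* of $\beta$, a facility may serve $\beta$ times its capacity. Let $N$ be the total number of customers and facilities, and let OPT be the optimum of the unrelaxed SSCFLPCA. For metric instances with uniform demands, we prove the following results.

1. For every $\varepsilon\in(0,1]$, a randomised polynomial-time algorithm finds a solution of cost $\mathcal O(\mathrm{OPT})$ with tolerance $\varepsilon$ and overload $\mathcal O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N))$ (Theorem 3).
2. For every integer overload $\beta\le 1/(5\varepsilon)$ and every fixed $\gamma\in(0,1)$, it is NP-hard to achieve cost $2^{(\log N)^{1-\gamma}}\cdot\mathrm{OPT}$. Without tolerance, this holds even for an overload of $N^{1/6}$ (Theorem 1).
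3. Every SSCFLP solution can be turned into a solution with tolerance $\varepsilon\in(0,1]$ and overload $\mathcal O(1+\varepsilon^{-1}\log\Delta)$ by closing facilities, at a constant loss in cost. Here, $\Delta$ is the ratio of the largest to the smallest positive distance. This overload is best possible (Theorem 2).

Contribution 1 is our main result. For a fixed tolerance, its overload is $\mathcal O(\log\log N)$, regardless of the geometry and of the numbers in the instance. Contribution 2 shows that the tolerance cannot be dropped and that, for small tolerances, the overload cannot be dropped either. Contribution 3 is simpler and has small constants. Its tightness shows that the main result cannot be proved by comparing costs with the SSCFLP optimum.

Section 2 discusses earlier work, and Section 3 fixes the notation and states the results we rely on. Section 4 contains the hardness result. In Section 5, we introduce a closing procedure and apply it to SSCFLP solutions. Section 6 develops the main algorithm, and Section 7 lists open questions.

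## 2 Related work

Closest assignment constraints go back to Rojeski and ReVelle (1970). Their formulations are compared by Gerrard and Church (1996) and Espejo et al. (2012). Hanjoul and Peeters (1987) consider general preference orderings, and Calvete et al. (2020) combine preferences with capacities in a computational study. Büsing et al. (2022) solve the SSCFLPCA on paths and cycles. Büsing et al. (2024) treat stars and decide feasibility by opening all facilities and closing overloaded ones. Our closing procedure is based on their idea. What we add is a way to bound the cost of the closings and to choose a cheap set from which to start.

For the metric SSCFLP with uniform demands and arbitrary capacities, constant factors are obtained by local search (Pál et al., 2001, Bansal et al., 2012) and by linear programming (An et al., 2017). These algorithms may send customers past much closer open facilities. Guarantees with closest assignments are known in other settings. Armon (2011) considers a min-max problem with lower bounds on the loads. Har-Peled et al. (2016) choose few centres among points of a Euclidean space so that all Voronoi cells are small, with bounds depending on the dimension. We are not aware of a published approximation guarantee for the SSCFLPCA in general metrics, with or without relaxations.

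Several of our tools are standard. Random hierarchical decompositions of general metrics are due to Bartal (1996). We use the partitions of Calinescu et al. (2005), as analysed by Fakcharoenphol et al. (2004) and Mendel and Naor (2007). Dynamic programming over random decompositions is applied to location problems by Arora et al. (1998). Proposition 4 uses the region-growing argument of Awerbuch (1985), and the choice of cells in Step 4 of Section 6 imitates a Whitney decomposition.

## 3 Problem definition and notation

We are given a non-empty set $I$ of customers, each with demand one, and a set $J$ of potential facilities. Facility $j$ has capacity $Q_j\in\mathbb N_0$ and opening cost $f_j\ge 0$. Assignment costs are given by a metric $c$ on $V=I\cup J$, in which distinct points may have distance zero. Let $N=|V|$.

For $S\subseteq V$, we write $c(x,S)=\min_{y\in S}c(x,y)$, with $c(x,\emptyset)=\infty$, and $B(S,r)=\{x\in V: c(x,S)\le r\}$. For $F\subseteq J$, the total capacity and opening cost are $Q(F)$ and $f(F)$, and we set
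$$A(F)=\sum_{i\in I}c(i,F).$$

**Definition 1.** *An $(\varepsilon,\beta)$-solution consists of a set $F\subseteq J$ and an assignment $\Lambda:I\to F$ such that*

1. *$c(i,\Lambda(i))\le(1+\varepsilon)\,c(i,F)$ for each $i\in I$,*
2. *$|\Lambda^{-1}(j)|\le\beta Q_j$ for each $j\in F$.*

*Its cost is $f(F)+\sum_{i\in I}c(i,\Lambda(i))$.*

The feasible solutions of the SSCFLPCA are the $(0,1)$-solutions. We assume that one exists and denote their minimum cost by OPT. An SSCFLP solution only has to meet the second condition, with $\beta=1$.

We use three results from the literature.

**Monotone formulas** (Dinur and Safra, 2004). Given a formula of size $\sigma$ consisting of AND and OR gates, consider the minimum number of true variables in a satisfying assignment. For every fixed $\gamma\in(0,1)$, it is NP-hard to approximate this number within $2^{(\log\sigma)^{1-\gamma}}$.

**Random partitions** (Mendel and Naor, 2007, Lemma 3.1). For every finite metric space and $r>0$, one can sample in polynomial time a partition into sets of diameter at most $r$ with the following property. For every point $x$ and $0<\rho\le r/8$, the ball $B(x,\rho)$ lies in a single part with probability at least $\big(|B(x,r/8)|/|B(x,r)|\big)^{16\rho/r}$. We apply this after identifying points at distance zero.

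**Universal facility location** (Mahdian and Pál, 2003). Let customers of demand one and sites be given in a metric space. Each site has a cost that is a non-decreasing function of the number of customers assigned to it. The sum of site costs and assignment distances can be minimised within a factor of $8$ in polynomial time.

## 4 SSCFLPCA with small overload

We first show that the overload has to grow at least like $1/\varepsilon$.

**Theorem 1.** *Fix $\gamma\in(0,1)$, an integer $\beta\ge1$ and $\varepsilon\ge0$ with $\beta\varepsilon\le1/5$. It is NP-hard to compute an $(\varepsilon,\beta)$-solution of cost at most $2^{(\log N)^{1-\gamma}}\cdot\mathrm{OPT}$. For $\varepsilon=0$, the same holds with an overload of $N^{1/6}$.*

*Proof.* Consider a monotone formula of size $\sigma$ with output gate $z_0$. We append gates $z_1,\dots,z_T$, where $z_t$ is an AND gate whose only input is $z_{t-1}$. The number $T$ is fixed below. Set $q(g)=1$ for every original gate $g$ and $q(z_t)=2^t$. Let $k=2\beta+1$.

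Each gate $g$ gets $k$ facilities $g^0,\dots,g^{k-1}$ of capacity $q(g)$ and opening cost zero. It also gets *groups* of $\beta q(g)+1$ customers each. An OR gate has one group, whose *suppliers* are all inputs of the gate. An AND gate has one group per input, and that input is its only supplier.

Let $n_0$ be the number of customers in groups of original gates. Each variable gets one facility of capacity $n_0$. Let $Q_0$ be the total capacity of the variables and original gates. We add $\beta Q_0+1$ customers that belong to no group, and we choose $T$ minimal with $2^T\ge n_0+\beta Q_0+1$. The facility of each variable has opening cost $W=3|I|$. The instance has size $N=\mathcal O(\beta^3\sigma^2)$.

A customer in a group of gate $g$ has distance $1$ to all facilities of the group's suppliers and distance $1+2a/k$ to $g^a$. All other distances between customers and facilities are $3$. Any two customers, and any two facilities, have distance $2$. This defines a metric.

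Suppose there is a satisfying assignment with $\tau$ true variables. We open all facilities of true variables and true gates. A group with a true supplier is sent to that supplier, at the smallest possible distance $1$. Capacities are respected, since a gate $g$ supplies at most one group, of size at most $2\beta q(g)+1\le kq(g)$. A group without a true supplier belongs to a false, hence original, gate. Its customers, like those without a group, have distance $3$ to all open facilities. We send all these customers to $z_T$, which has enough capacity. Thus $\mathrm{OPT}\le\tau W+3|I|\le2\tau W$.

Conversely, consider an $(\varepsilon,\beta)$-solution, and set a variable to true if its facility is open. Suppose a gate $g$ has an open facility, and let $a$ be minimal such that $g^a$ is open. If a group of $g$ had no open supplier facility, then $g^a$ would be its closest open facility. Every other open facility would be farther away by at least $2/k$. Since
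$$\varepsilon(1+2a/k)\le 3\varepsilon\le \frac{3}{5\beta}<\frac2k,$$
all $\beta q(g)+1$ customers of the group would be assigned to $g^a$, a contradiction. By induction, every gate with an open facility is true. As $|I|>\beta Q_0$, one of $z_1,\dots,z_T$ has an open facility, so the formula is satisfied.

A solution of cost $\alpha\cdot\mathrm{OPT}$ therefore yields a $2\alpha$-approximation for the formula. Since $N$ is polynomial in $\sigma$, the first claim follows from the result of Dinur and Safra, applied with $\gamma/2$. For the second claim, choose $\beta=\sigma$. Then $N=\mathcal O(\sigma^5)$, so $N^{1/6}\le\beta$ for large $\sigma$. □

## 5 From SSCFLP solutions to nearly closest assignments

Both of our algorithms use the following *closing procedure*. Its input consists of a possibly empty set $F$ of facilities that stay open, a set $H$ of candidates, a number $\eta>0$ and an integer $\kappa\geq 1$. The set $H$ shrinks during the procedure.

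Customer $i$ is *drawn* if $\delta_i:=c(i,H)<c(i,F)$. A drawn customer has an *allowed set* of candidates, which is specified in each application. It always contains all $j\in H$ with $c(i,j)\le(1+\eta)\delta_i$.

In each round, we assign as many drawn customers as possible to allowed candidates, with at most $\kappa Q_j$ customers at candidate $j$. If all drawn customers are assigned, we stop. Otherwise, let $X$ consist of the unassigned drawn customers and all customers reachable from them along alternating paths. Let $Y$ be the union of the allowed sets of the customers in $X$. We *close* $Y$ by removing it from $H$. For each customer $i$ that was assigned to some $j\in Y$, we record a *charge* from $i$ to $j$ of *value* $\delta_i$.

**Proposition 1.** *The procedure closes candidates in at most $|H|$ rounds. A closed candidate $j$ receives exactly $\kappa Q_j$ charges, and a surviving candidate receives none. If customer $i$ issues a charge of value $\delta$, then their whole allowed set is closed in that round, and afterwards $c(i,H)>(1+\eta)\delta$.*

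*Proof.* Allowed sets are non-empty, so $Y\neq\emptyset$. Every candidate in $Y$ is full, since otherwise there would be an augmenting path. Every customer assigned to $Y$ lies in $X$, so their allowed set is contained in $Y$. □

Each charge pushes a customer farther away, so a customer cannot issue many charges. This bounds the damage done by closing.

**Theorem 2.** *Let $\varepsilon\in(0,1]$, let $\Delta$ be the ratio of the largest to the smallest positive distance between customers and facilities, and set $L_\Delta=2+\lfloor\log_{1+\varepsilon}\Delta\rfloor$. Given an SSCFLP solution $(F_0,\Lambda_0)$ and an integer $\beta>2L_\Delta$, one can compute in polynomial time an $(\varepsilon,\beta)$-solution $(F,\Lambda)$ with $F\subseteq F_0$ and*
$$\sum_{i\in I}c(i,\Lambda(i))\le\frac{1+\varepsilon}{1-2L_\Delta/\beta}\sum_{i\in I}c(i,\Lambda_0(i)).$$
*Conversely, for every $m\ge2$ there are instances with $\Delta=(1+2\varepsilon)^{m-1}$ in which all $(\varepsilon,\beta)$-solutions with $\beta<m$ are arbitrarily more expensive than the SSCFLP optimum.*

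*Proof.* Run the procedure with no fixed facilities, $H=F_0$, $\eta=\varepsilon$ and $\kappa=\beta$. Allow exactly the candidates within distance $(1+\varepsilon)\delta_i$. By Proposition 1, each customer issues at most $L_\Delta$ charges, including at most one of value zero. Closing all candidates would take $\beta Q(F_0)\ge\beta|I|>L_\Delta|I|$ charges. Hence, the set $F$ of survivors is non-empty, and the final assignment gives an $(\varepsilon,\beta)$-solution.

If $i$ charges $j$, then $c(i,j)\le c(i,F)$ by Proposition 1, and thus $c(j,F)\le2c(i,F)$. Summing over all charges gives $\beta\sum_{j\in F_0}Q_j\,c(j,F)\le2L_\Delta A(F)$. Therefore,
$$A(F)\le\sum_{i\in I}c(i,\Lambda_0(i))+\sum_{j\in F_0}Q_j\,c(j,F)\le\sum_{i\in I}c(i,\Lambda_0(i))+\frac{2L_\Delta}{\beta}A(F),$$
which proves the first claim.

For the second claim, place $m$ customers at the origin of a line. Place free facilities of capacity one at $(1+2\varepsilon)^t$ for $t=0,\dots,m-1$, and an arbitrarily expensive facility of capacity $m$ at $1$. The free facilities form an SSCFLP solution. If only free facilities are open, however, all $m$ customers accept only the closest one. □

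The example shows the obstacle to a smaller overload. One group of unserved customers can overload a different facility at every distance scale.

## 6 SSCFLPCA with doubly logarithmic overload

We now prove the main result.

**Theorem 3.** *There is a randomised algorithm with the following guarantee. Given a feasible metric SSCFLPCA instance with uniform demands and $\varepsilon\in(0,1]$, it runs in time polynomial in the input size and $1/\varepsilon$. With probability at least $1/2$, it returns an $(\varepsilon,\beta)$-solution with*
$$\beta=\mathcal O\big(\varepsilon^{-1}\log(\varepsilon^{-1}\log N)\big)$$
*and cost at most $8000\cdot\mathrm{OPT}$.*

The algorithm buys facilities in packages, called support trees, that provide enough capacity for nearby customers at every scale. Optimal solutions contain such packages, and cheapest ones can be computed exactly (Step 2). Charges at small scales destroy at most half of the capacity of a package, however many scales there are (Step 3). The argument of Theorem 2 is then only needed on a polylogarithmic range of distances, which allows us to improve a solution repeatedly (Steps 4 to 6).

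### Step 1: Scales and random partitions

Until Step 6, we assume that a number $C>0$ with $\mathrm{OPT}\le C$ is known, and we aim for cost below $4000C$. Fix an optimal solution $(F^*,\Lambda^*)$ in which every open facility serves a customer. Let $w_j=|(\Lambda^*)^{-1}(j)|\le Q_j$, and write $w(X)=\sum_{j\in X}w_j$.

We truncate all distances at $4000C$. Then $(F^*,\Lambda^*)$ remains a $(0,1)$-solution of the same cost. An $(\varepsilon,\beta)$-solution of cost below $4000C$ uses no truncated distance, so it is also one for the original instance. Set
$$s=\max\{130^2,\ 2\lceil\log_2N\rceil+3,\ \lceil1/\varepsilon\rceil\},\qquad M=s^6,\qquad r_t=M^t\quad(t\in\mathbb Z),$$
$$\eta=\varepsilon/2,\qquad L=\lceil\log_{1+\eta}M\rceil,\qquad\kappa=336L,\qquad\beta=8\kappa.$$
This $\beta$ has the size claimed in Theorem 3.

We scale all costs and $C$ by a common factor so that every positive distance exceeds $r_6$. The *level* of a number $\delta\ge0$ is the smallest integer $t\ge0$ with $\delta\le r_t$. Let $h\ge2$ be minimal such that all distances are at most $r_{h-2}$.

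For $t=0,\dots,h-2$ and $k=1,\dots,s^2$, we independently sample a random partition $\mathcal P_{t,k}$ of $V$ with diameter bound $r_t$. For $t\in\{h-1,h\}$, we set $\mathcal P_{t,k}=\{V\}$. The parts of $\mathcal P_{t,k}$ are the *cells* of level $t$ and *index* $k$. A partition *cuts* a set that is not contained in one part. Let $Z(x)$ be the number of pairs $(t,k)$ for which $\mathcal P_{t,k}$ cuts $B(x,2s\,r_{t-1})$, and let $F^*_{\rm cut}=\{j\in F^*:Z(j)\ge1\}$.

**Proposition 2.** *With probability at least $1/2$,*
$$Z(x)<s\ \text{ for all }x\in V\qquad\text{and}\qquad f(F^*_{\rm cut})\le64C/s^2.\tag{1}$$

*Proof.* Since $r_t/8\ge r_{t-1}$, the partition $\mathcal P_{t,k}$ cuts $B(x,2s\,r_{t-1})$ with probability at most
$$\frac{32s}{M}\ln\frac{|B(x,r_t)|}{|B(x,r_{t-1})|}.$$
The sum over $t$ telescopes, and $\ln N\le s/2$. Hence, $\mathbb E[Z(x)]\le16/s^2$. As $Z(x)$ is a sum of independent indicators, $\Pr[Z(x)\ge s]\le\mathbb E[Z(x)]^s/s!\le2^{1-s}\le1/(4N^2)$. Thus, the first condition fails with probability at most $1/4$. By Markov's inequality, so does the second. □

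From now on, we assume that (1) holds.

### Step 2: Support trees

**Definition 2.** *A* support tree *on a cell $U$ of level $0$ consists of the single node $U$ and a non-empty set $G_U\subseteq U\cap J$. A support tree on a cell $U$ of level $t\ge1$ consists of the root $U$ and support trees on one or more distinct cells of a single partition $\mathcal P_{t-1,k}$, the* children *of $U$. The set $G_U$ is the union of the sets $G_W$ over all children $W$. We require that*

*(S1) $B(W,2r_{t-1})\subseteq U$ for every child $W$,*

*(S2) the children together contain at most $4Q(G_U)$ customers.*

Nodes of the same level in a support tree are disjoint. Hence, the nodes containing a customer $i\in U$ form a path starting at the root. We denote the level of its last node by $\mathrm{low}(i)$.

The number $r_{\mathrm{low}(i)}$ is a rough estimate of the assignment cost of $i$. We waive it for customers near cell boundaries. Call $i$ *exposed at level $t$* if some partition of level $t$ cuts $B(i,(s+1)r_{t-1})$. Set $\pi(i,t)=0$ if $t=0$ or if $i$ is exposed at level $t$ or $t-1$. Otherwise, set $\pi(i,t)=r_t$. The *score* of a support tree on $U$ is
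$$f(G_U)+M^{-2}\sum_{i\in U\cap I}\pi(i,\mathrm{low}(i)).$$

**Proposition 3.** *For every cell $U$ and $q\in\{0,\dots,|I|\}$, a support tree on $U$ with $Q(G_U)\ge q$ and minimum opening cost can be computed in polynomial time, if one exists. The same holds for minimum score.*

*Proof.* There are at most $(h+1)s^2N$ cells, which we process by increasing level. At level $0$, we solve a min-knapsack problem with a bound of at most $|I|$. At level $t\ge1$, we try each index $k$ and scan the cells of $\mathcal P_{t-1,k}$ that satisfy (S1). Each is either skipped or used with one of its stored trees. The state of the scan consists of the number of customers in the used cells and their total capacity, truncated at $|I|$. This suffices to check (S2) and the bound $q$. Both objectives are additive, where a customer of $U$ in no used cell contributes $M^{-2}\pi(i,t)$ to the score. □

A point $x$ is *deep* in a cell $U$ of level $t$ if $B(x,s\,r_{t-1})\subseteq U$. The next proof relies on the fact that $\Lambda^*$ is a closest assignment.

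**Proposition 4.** *Let $U$ be a cell, and suppose that the set $X$ of facilities of $F^*$ that are deep in $U$ is non-empty. Then there is a support tree on $U$ with $G_U\subseteq F^*$ and $w(G_U)\ge w(X)/2$ such that $\pi(i,\mathrm{low}(i))\le M^2c(i,F^*)$ for all $i\in U\cap I$.*

*Proof.* Let $p_t(j)$ be $s^{-2}$ times the number of pairs $(t',k)$ with $t'<t$ for which $j$ is not deep in its cell of $\mathcal P_{t',k}$. By (1), $p_t(j)\le1/s\le1/2$. We use induction on the level $t$ of $U$ and prove the claim with the stronger bound
$$w(G_U)\ge\sum_{j\in X}(1-p_t(j))\,w_j.$$
For $t=0$, take $G_U=X$.

Let $t\ge1$, and define $X_a=\{j\in F^*:B(j,a\,r_{t-1})\subseteq U\}$. These sets shrink as $a$ grows, and $X_s=X$. We have $w(X_1)\le N$ and $w(X_s)\ge1$, and the interval $[3,s]$ contains more than $\log_2N$ odd numbers. Hence, one of them satisfies $w(X_{a-2})\le2w(X_a)$. Fix this $a$.

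For an index $k$, take as children all cells of $\mathcal P_{t-1,k}$ in which some member of $X_a$ is deep, with the trees given by induction. Then $w(G_U)$ is at least the sum of $(1-p_{t-1}(j))w_j$ over those $j\in X_a$ that are deep in their cell of $\mathcal P_{t-1,k}$. Averaging over $k$ shows that some index achieves
$$w(G_U)\ge\sum_{j\in X_a}(1-p_t(j))\,w_j\ge w(X_a)/2>0.$$
We fix this index. As $X\subseteq X_a$, the stronger bound holds.

Every child lies within distance $r_{t-1}$ of some $j\in X_a$, so (S1) follows from $a\ge3$. A customer $i$ in this child has the open facility $j$ within distance $r_{t-1}$. Therefore, $c(i,\Lambda^*(i))\le r_{t-1}$, and $\Lambda^*(i)\in X_{a-2}$. The children thus contain at most $w(X_{a-2})\le2w(X_a)\le4Q(G_U)$ customers, which is (S2).

For customers in a child, the bound on $\pi$ holds by induction. Suppose it fails for a customer $i\in U$ in no child, and let $j=\Lambda^*(i)$. Then $c(i,j)<r_{t-2}$, and $i$ is exposed neither at level $t$ nor at level $t-1$. The former gives $j\in X_s\subseteq X_a$. The latter shows that $j$ is deep in the cell of $\mathcal P_{t-1,k}$ containing $i$. Hence, this cell is a child, a contradiction. □

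The algorithm computes a support tree $T_0$ of minimum score on the cell $V$ of level $h$. We denote its facilities by $G_0$ and its function $\mathrm{low}$ by $\mathrm{low}_0$, and we write $\pi_0(i)=\pi(i,\mathrm{low}_0(i))$. All points are deep in $V$, so Proposition 4 gives
$$f(G_0)+M^{-2}\sum_{i\in I}\pi_0(i)\le f(F^*)+A(F^*)\le C.\tag{2}$$

### Step 3: Closing facilities in support trees

We apply the closing procedure, with the parameters $\eta$ and $\kappa$ from Step 1, to a family of support trees. Each tree contributes its own copies of its facilities to $H$. Within a tree, $G_S$ denotes the copies belonging to node $S$.

Let $i$ be a drawn customer, and let $t$ be the level of $\delta_i$. A copy in $H$ is *near* if its distance to $i$ is at most $(1+\eta)\delta_i$. A copy in $H$ is allowed if it is near, or if it lies together with a near copy in $G_S$ for a node $S$ of level at most $t-2$. The *level of a charge* is the level of its value. This rule has three consequences.

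(C1) Every allowed copy is within distance $(1+\varepsilon)\delta_i\le2\delta_i$ of $i$. Indeed, if $t\ge2$, then $r_{t-2}<\delta_i/M\le\eta\delta_i$.

(C2) If a copy in $G_S$ receives a charge of level $t$ and $S$ has level at most $t-2$, then no copy of $G_S$ is left after that round. The nodes containing the charged copy are nested, so all remaining copies of $G_S$ are allowed, and Proposition 1 applies.

(C3) For $a>0$ and $p\in\mathbb N$, a customer issues at most $pL$ charges with values in a half-open interval with endpoints $a$ and $M^pa$. They issue at most one charge of value zero. In particular, they issue at most $L$ charges of each level.

The next proposition is the core of the analysis. It holds whichever other trees and fixed facilities are present.

**Proposition 5.** *Let $U$ be a node of level $m$ in one of the trees. Then $G_U$ receives at most $\kappa Q(G_U)/2$ charges of level at most $m-2$.*

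*Proof.* We use induction on $m$. For $m\le1$, there are no such charges. All nodes below, and the function $\mathrm{low}$, refer to the tree containing $U$.

Consider a charge of level $t\le m-2$ from $i$ to $j\in G_U$. Let $W$ be the node of level $t+1$ with $j\in G_W$. By (C1), $c(i,j)\le2r_t$, so (S1) gives $i\in W$. In particular, $i$ lies in a child of $U$, and $\mathrm{low}(i)\le t+1$. We call the charge *early* if $\mathrm{low}(i)\ge t-1$, and *late* otherwise.

The early charges of one customer have at most three different levels. By (C3) and (S2), there are at most $3L\cdot4Q(G_U)=12L\,Q(G_U)$ early charges.

If the charge is late, then $i$ lies in a child of a node $S$ of level $t-1$, which is a descendant of $W$. We attribute the charge to $S$. Let $\mathcal S$ be the set of nodes to which some charge is attributed. All charges attributed to $S$ have level $t$. By (C3) and (S2), there are at most $4L\,Q(G_S)$ of them.

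Fix $S\in\mathcal S$ and a charge from $i$ to $j$ attributed to it, with $t$ and $W$ as above. The value of this charge exceeds $r_{t-1}$, while all copies in $G_S$ are within distance $r_{t-1}$ of $i$. Hence, all of $G_S$ was closed in earlier rounds and has received exactly $\kappa Q(G_S)$ charges. By induction, at most half of them have level at most $t-3$. None has level at least $t+3$: by (C2), such a charge would have closed all of $G_W$, and $j$ could not have been charged later. Thus, $G_S$ receives at least $\kappa Q(G_S)/2$ charges with levels in $\{t-2,\dots,t+2\}$.

A fixed charge is counted in this way for at most five nodes $S$, one for each of five levels. As $G_U$ receives at most $\kappa Q(G_U)$ charges in total, we obtain
$$\sum_{S\in\mathcal S}\frac{\kappa Q(G_S)}2\le5\kappa Q(G_U).$$
Hence, there are at most $40L\,Q(G_U)$ late charges. The claim follows from $52L\le\kappa/2$. □

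**The initial solution.** We run the procedure on $T_0$ alone, with no fixed facilities. The only child of the root is $V$, so $Q(G_0)>0$ by (S2). All charges have level at most $h-2$. By Propositions 1 and 5, some candidate survives. We obtain an $(\varepsilon,\beta)$-solution with $F\subseteq G_0$ and $A(F)\le4000NC$.

### Step 4: Improving a solution

Let $(F,\Lambda)$ be the current $(\varepsilon,\beta)$-solution, and write $R(x)=c(x,F)$. A cell $U$ of level $m$ is *eligible* if it contains a point $u$ with
$$r_{m+1}<R(u)\le2r_{m+4}.$$
We fix one such point as the *anchor* of $U$. Since positive distances exceed $r_6$, eligible cells have level $m\ge2$. All their points $x$ satisfy
$$r_{m+1}/2<R(x)\le3r_{m+4}.\tag{3}$$
Thus, an eligible cell contains no facility of $F$. Since $6M^3\le M^4$, each point lies in eligible cells of at most four levels.

A *plan* consists of the following parts.

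1. An index $k$ and a *bought* support tree on each of some eligible cells of index $k$.
2. For every eligible node of $T_0$, the subtree of $T_0$ rooted there. These trees are *free*.
3. A decision for each customer $i$. Either $i$ *stays*, with travel distance $R(i)$, or $i$ is *sent* to a tree of the plan, with the distance to the anchor of its root as travel distance. At most $4Q(G_U)$ customers may be sent to a tree with root $U$.

The *price* of a plan is the sum of the opening costs of its bought trees. Its *travel* is the sum of all travel distances. Every facility occurs in at most eight trees of a plan.

**Proposition 6.** *Let $\Phi,\Gamma>0$ be given, and suppose there is a plan with price at most $\Phi$ and travel at most $\Gamma$. Then we can compute in polynomial time an $(\varepsilon,\beta)$-solution $(F',\Lambda')$ with $F'\supseteq F$,*
$$f\big(F'\setminus(F\cup G_0)\big)\le16\Phi\qquad\text{and}\qquad A(F')\le64\Gamma+2A(F)/M.$$

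*Proof.* For each index $k$, we build a universal facility location instance with three kinds of sites. Each facility of $F$ is a site of cost zero. Each free tree with root $U$ gives a site at its anchor, which is free for up to $4Q(G_U)$ customers and costs $17\Gamma$ for more. Each eligible cell $U$ of index $k$ gives a site at its anchor, which costs nothing if unused. For $q\ge1$ customers, it costs $\Gamma/\Phi$ times the minimum opening cost of a support tree on $U$ with $4Q(G_U)\ge q$. We replace this cost by $17\Gamma$ if it is larger or if no such tree exists.

These costs are non-decreasing and are provided by Proposition 3. For some index, the optimum is at most $2\Gamma$. The algorithm of Mahdian and Pál then finds a solution of cost at most $16\Gamma$. This gives a plan with price at most $16\Phi$ and travel at most $16\Gamma$.

We run the closing procedure on the trees of this plan, with $F$ as the fixed facilities. Let $F'$ consist of $F$ and all facilities with a surviving copy. Customers who are drawn at the end follow the final assignment of the procedure and meet the tolerance by (C1). All others keep their facility, as their distance to the closest open facility is unchanged. Facilities of $F$ gain no customers, and a new facility $j$ serves at most $8\kappa Q_j$. Hence, we have an $(\varepsilon,\beta)$-solution with the claimed opening cost.

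It remains to bound $A(F')$. Write $D(x)=c(x,F')$, and let $\tau_i$ be the travel distance of $i$. If $i$ stays, then $D(i)\le\tau_i$. For a tree $T$ with root $U$ of level $m$ and anchor $u$, set $e_T=\max\{0,D(u)-r_m\}$. If $i$ is sent to $T$, then $r_m\le R(u)/M\le(R(i)+\tau_i)/M$, and therefore
$$D(i)\le\tau_i+r_m+e_T\le2\tau_i+R(i)/M+e_T.\tag{4}$$

Call a charge to a copy of $T$ *high* if its level is at least $m-1$. Suppose $e_T>0$. Then all copies of $T$ are closed, and by Propositions 1 and 5 they receive at least $\kappa Q(G_U)/2$ high charges. If such a charge from $i'$ has value $\delta$, then $\delta\le D(i')$, and (C1) gives $D(u)\le r_m+2\delta+D(i')$. Hence, $e_T\le3D(i')$. The terms $e_T$ of the customers sent to $T$ thus add up to at most
$$4Q(G_U)\,e_T\le\frac{24}\kappa\sum D(i'),\tag{5}$$
where the sum runs over the high charges to $T$ and $i'$ is the customer issuing the charge.

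A high charge from $i'$ has a value $\delta>r_{m-2}$. By (C1) and (3), $R(i')\le2\delta+3r_{m+4}\le M^7\delta$. Moreover, $\delta<R(i')$, because $i'$ was drawn. So all high charges of $i'$, to all trees, have values in $[R(i')/M^7,R(i'))$. By (C3), there are at most $7L$ of them. Summing (4) and (5) yields
$$A(F')\le32\Gamma+\frac{A(F)}M+\frac{168L}\kappa A(F').$$
Since $\kappa=336L$, the claim follows. □

### Step 5: Existence of good plans

We show that two kinds of plans always exist. The first has small travel, but we can afford its price only a constant number of times. The second has larger travel and is almost free, because it buys facilities only near cell boundaries.

**Proposition 7.** *For every current solution, there are*

*(a) a plan with price at most $4C$ and travel at most $2C+2A(F)/s$,*

*(b) a plan with price at most $256C/s^2$ and travel at most $2M^4C+2A(F)/s$.*

*Proof.* Fix an index $k$. For a customer $i$ with $j=\Lambda^*(i)$, *trying level $m$* means the following. If $j$ is deep in its cell $U$ of $\mathcal P_{m,k}$, we buy the tree on $U$ from Proposition 4 and send $i$ there. Otherwise, $i$ stays. Below, the level depends on $i$ but not on $k$, and it is chosen so that $U$ is eligible.

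With $X$ as in Proposition 4, at most $w(X)\le2w(G_U)\le 2Q(G_U)$ customers are sent to the tree on $U$. By (1), a customer who tries a level has to stay for at most a fraction $1/s$ of the indices. We choose $k$ such that these failed attempts cause a total travel of at most $A(F)/s$.

(a) Consider a customer $i$ with $j=\Lambda^*(i)$. If $R(j)=0$, then $i$ stays, with $R(i)\le c(i,j)$. Otherwise, let $\lambda\ge7$ be the level of $R(j)$, and let $i$ try level $m=\lambda-2$. The cell of $j$ is eligible. If $i$ is sent, their travel distance is at most
$$c(i,j)+r_m\le c(i,j)+R(j)/M\le2c(i,j)+R(i)/M.$$
The total travel is at most $2A(F^*)+A(F)/M+A(F)/s\le2C+2A(F)/s$. Each facility of $F^*$ occurs in at most four bought trees, so the price is at most $4C$.

(b) Every customer with $R(i)\le\max\{M^4c(i,F^*),M^2\pi_0(i)\}$ stays. By (2), these customers have a total travel of at most $2M^4C$. Consider any other customer $i$, and let $\lambda\ge7$ be the level of $R(i)$.

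First, suppose that $\mathrm{low}_0(i)\le\lambda-3$. Then $i$ lies in a child of a node of $T_0$ of level $\lambda-2$. This node is eligible, as it contains $i$. We send $i$ to its free tree, with a travel distance of at most $r_{\lambda-2}\le R(i)/M$. By (S2), no free tree receives too many customers.

Second, suppose that $\mathrm{low}_0(i)\ge\lambda-2$. Then $M^2r_{\mathrm{low}_0(i)}\ge R(i)>M^2\pi_0(i)$. By the definition of $\pi$, customer $i$ is exposed at some level $t\ge\lambda-3$. Let $i$ try level $m=\lambda-4$. For $j=\Lambda^*(i)$, we have $c(i,j)<R(i)/M^4\le r_m$. Hence, $r_{m+1}<R(j)\le2r_{m+4}$, and the cell $U$ of $j$ is eligible. All points of $U$ are within distance $2r_m$ of $i$. If $i$ is sent, their travel distance is therefore at most $2r_m\le R(i)/M$.

In this second case, $r_m\le r_{t-1}$. So for every $y\in U$, the ball $B(y,2s\,r_{t-1})$ contains $B(i,(s+1)r_{t-1})$, which is cut by a partition of level $t$. Thus $Z(y)\ge1$, and all bought facilities belong to $F^*_{\rm cut}$. By (1), the price is at most $4f(F^*_{\rm cut})\le256C/s^2$. The total travel is at most $2M^4C+A(F)/M+A(F)/s$. □

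### Step 6: The complete algorithm

*Proof of Theorem 3.* We compute $T_0$ and the initial solution from Step 3. Afterwards, we apply Proposition 6 in two phases.

The first phase has $s$ iterations, with $\Phi$ and $\Gamma$ set to the bounds in Proposition 7(b). Since $s\ge130^2$, each iteration gives
$$A(F')\le128M^4C+130A(F)/s\le128M^4C+A(F)/\sqrt s.$$
At the end of this phase,
$$A(F)\le129M^4C+4000NC\,s^{-s/2}\le130M^4C\le s^{49/2}C.$$
The facilities opened outside $G_0$ cost at most $s\cdot16\cdot256C/s^2\le C$.

The second phase has $49$ iterations, with the bounds in Proposition 7(a). Each gives $A(F')\le128C+A(F)/\sqrt s$. Hence, we end with $A(F)\le129C+C=130C$. The facilities opened outside $G_0$ in this phase cost at most $49\cdot64C=3136C$.

By (2), $f(G_0)\le C$. The assignment cost is at most $(1+\varepsilon)A(F)\le260C$. The total cost is at most $3398C<4000C$, as required in Step 1.

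Finally, we remove the assumption that $C$ is known. Let $\mu$ be the smallest positive opening cost or distance, and let $\mu=1$ if there is none. We run the algorithm for $C=2^a\mu/8000$, $a=0,1,\dots$, up to the first value that exceeds $f(J)+|I|\max_{x,y}c(x,y)$. A run is abandoned if one of its steps fails. We check each output in the original instance and return the cheapest $(\varepsilon,\beta)$-solution.

If $\mathrm{OPT}>0$, one run has $\mathrm{OPT}\le C\le2\,\mathrm{OPT}$. If $\mathrm{OPT}=0$, a successful first run has cost below $\mu$, and hence cost zero. In both cases, the relevant run succeeds with probability at least $1/2$ by Proposition 2. The number of runs and the number of levels are polynomial in the input size, and each run takes polynomial time by Propositions 3 and 6. □

The success probability can be increased by repetition. The theorem also has a consequence for general demands, provided that assignment costs are proportional to demand.

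**Corollary 1.** *Consider a feasible metric SSCFLPCA instance with positive integer demands $d_i$, where assigning $i$ to $j$ costs $d_i\,c(i,j)$. Let $N'=|J|+\sum_id_i$ and $\varepsilon\in(0,1]$. In time polynomial in the input size, $N'$ and $1/\varepsilon$, one can find with probability at least $1/2$ a single-source solution with tolerance $\varepsilon$ and cost $\mathcal O(\mathrm{OPT})$. The load of each facility $j$ is at most $\mathcal O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N'))\cdot Q_j+\max_id_i$.*

*Proof.* Split customer $i$ into $d_i$ customers of demand one at the same location, and apply Theorem 3. This gives a fractional assignment of the original customers. The rounding of Shmoys and Tardos (1993) turns a fractional assignment into an integral one that uses only pairs in its support, costs no more, and increases each load by at most the largest demand. □

## 7 Conclusion

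We have studied the approximability of the SSCFLPCA in arbitrary metrics with uniform demands. For a tolerance $\varepsilon\in(0,1]$, our results are that

- an overload of $\mathcal O(\varepsilon^{-1}\log(\varepsilon^{-1}\log N))$ allows a randomised constant-factor approximation;
- an integer overload of at most $1/(5\varepsilon)$ leaves even a polylogarithmic approximation NP-hard;
- an overload of order $1+\varepsilon^{-1}\log\Delta$ is sufficient, and in the worst case necessary, to stay within a constant factor of the SSCFLP optimum.

Three questions remain. First, we do not know whether a constant overload suffices for a fixed tolerance. The term $\log\log N$ arises because our scales must be polylogarithmically far apart, both for the random partitions and for region growing. Second, the constants in Theorem 3 are very large, and we have not tried to optimise them. For instances of realistic size, Theorem 2 is the more useful result, and it would be interesting to test its closing procedure as a heuristic. Third, our algorithms do not handle lower bounds on the loads of open facilities. For these, Büsing et al. (2024) show that exact feasibility is already NP-complete, so relaxations of the kind studied here are a natural next step.
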